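# HOW MANY SETS DOES A REGRESSION TYPE ESTIMATE NEED?

Claude

*Autonomous unpublished manuscript*

Responses $Y_1,\dots,Y_n$ at independent uniform points of $[0,1]^d$ have densities $f(y|x,\theta(x))$ of known form, where $\theta$ is a $q$-smooth function with values in $[0,1]$. The $L_1$-distance between $f(\cdot|x,t)$ and $f(\cdot|x,s)$ is assumed only to lie between $C_1|t-s|$ and $C_2|t-s|$. Each response is read once, through the indicators of $b$ sets, and the sets are chosen in $k$ rounds. When $C_1<\min\{C_2,1/4\}$, the minimax $L_1$-risk for the least favorable such family is shown to have the exact order
$$n^{-\beta}+(nb)^{-\beta(1-a^k)},\qquad \beta=\frac q{2q+d},\quad a=\frac q{3q+d},$$
uniformly in $n$, $b$ and $k$. A single family, independent of $n$, attains this order up to a logarithmic factor. An upper bound for general classes of functions is given in terms of Kolmogorov's entropy.

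*Key words and phrases.* Minimum distance estimation, nonparametric regression, Scheffé sets, quantized responses, rounds of interaction, local privacy.

## 1. Introduction.

Yatracos (1989) showed that a smooth parameter $\theta(x)$ of a conditional density can be estimated at the rate $n^{-q/(2q+d)}$ of Stone (1982), whether or not it is a mean. His condition on the family, A1 below, is that total variation distance be comparable to distance between parameters. He treated $d\le2$, and higher dimensions are treated in Yatracos (1992).

His estimate uses the responses only through the indicators of Scheffé sets. These sets are numerous, and all are fixed before any response is seen. Yet in each of his seven examples one set per response would give the same rate (Remark 1). This suggests two questions.

1. Under A1 alone, how many sets per response are needed if they must be fixed in advance?
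2. If only one set per response is allowed, in how many rounds must the sets be chosen?

Both are answered by one formula. Suppose that the design is uniform, that each response is read once through $b$ sets, and that there are $k$ rounds. If the constants of A1 satisfy $C_1<\min\{C_2,1/4\}$, the minimax risk for the least favorable family has the order
$$n^{-\beta}+(nb)^{-\beta_k},\qquad \beta=\frac q{2q+d},\quad \beta_k=\beta\Big\{1-\Big(\frac q{3q+d}\Big)^k\Big\},\tag{1}$$
with constants independent of $n$, $b$ and $k$. In this worst case:

- One set fixed in advance gives the rate $n^{-q/(3q+d)}$.
- In one round, Stone's rate is attained if and only if $b$ is at least of order $n^{q/(2q+d)}$.
- With one set, every further round improves the exponent. Stone's rate is attained if and only if $k\ge\log\log n/\log(3+d/q)-O(1)$.

The loss occurs however close $C_2/C_1$ is to 1, and it disappears when $C_1=C_2$. It occurs for densities between $1/2$ and $3/2$, so it has nothing to do with irregular likelihoods.

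The reason is geometric. Under A1 the map $t\mapsto f(\cdot|x,t)$ is a bi-Lipschitz curve in $L_1$. At resolution $\delta$, a list of $O(1/\delta)$ sets separates all its points. But the curve may make of order $1/\delta$ short detours in independent directions, and one set cannot measure many of these at once. A round that finds the right detour may then discover further detours inside it.

Estimation from few bits, or under local privacy, has a large literature. For one real parameter, Kipnis and Duchi (2022) found that adaptation in log-concave location families affects the asymptotic variance, and that two stages suffice. Steinberger (2024) obtained efficient two-stage private estimates in regular parametric models. Duchi and Ruan (2024) showed that total variation governs local private risks. Szabó and van Zanten (2020) studied Gaussian regression under limits on communication.

Large gains from interaction are known for quadratic functionals [Butucea, Rohde and Steinberger (2023)] and in problems of growing dimension [Dagan and Feldman (2020), Acharya, Canonne, Sun and Tyagi (2022)]. Joseph, Mao and Roth (2020) separated $k$ from $k+1$ private rounds by pointer chasing. Closest to our construction of estimates is private selection among finitely many arbitrary densities. There Gopi et al. (2020) obtained gains from an iterated logarithm of rounds, and Kamath, Pour, Regehr and Woodruff (2025) reduced the number of nonadaptive Scheffé queries. Exponents that converge geometrically in the number of rounds also occur in batched bandits [Perchet, Rigollet, Chassang and Snowberg (2016)].

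We know of no earlier result that determines the rate jointly in $b$ and $k$ for regression type problems, or that exhibits a different exponent for every number of rounds in a one-parameter family satisfying A1. The exponents differ even when $\theta$ is a constant (Remark 2).

## 2. Notation, definitions, the setup.

Let $\mathcal X=[0,1]^d$, $d\ge1$. For $x\in\mathcal X$ and $t\in[0,1]$, let $P_{x,t}$ have a jointly measurable density $f(y|x,t)$ with respect to a $\sigma$-finite measure $\mu$. Given $X_1,\dots,X_n$, the responses are independent and $Y_i\sim P_{X_i,\theta(X_i)}$. The function $\theta$ belongs to a class $\Theta$ of measurable maps from $\mathcal X$ to $[0,1]$. We write $\|\cdot\|$ for the $L_1(\mu)$ norm and $\|\cdot\|_p$ for the $L_p(dx)$ norm on $\mathcal X$. The following are assumed throughout.

**A1.** $C_1|t-s|\le\|f(\cdot|x,t)-f(\cdot|x,s)\|\le C_2|t-s|$ for all $x,s,t$, where $C_1>0$.

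**A2.** The family $f$ is known.

**A3.** The $X_i$ are independent and uniform on $\mathcal X$.

By A1, $|P_{x,t}(A)-P_{x,s}(A)|\le C_2|t-s|/2$ for every measurable set $A$.

DEFINITION. In a *$(b,k)$-scheme* the statistician knows $X_1,\dots,X_n$ and an auxiliary random variable $\omega$, independent of the data. In each of $k$ rounds, using these and the earlier answers, the statistician selects some indices not selected before, and at most $b$ measurable sets for each selected index $i$. The answers are the indicators of these sets at $Y_i$. The estimate is a function of the design, $\omega$ and the answers.

Every way of coding a response in $b$ bits is of this form.

Let $N(\delta)$ be the least cardinality of a subset of $\Theta$ that is $\delta$-dense in sup-norm. Write $q=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$, and fix $L>0$. The class $\Theta_{q,d}$ consists of the functions from $\mathcal X$ to $[0,1]$ whose partial derivatives of orders $1,\dots,p$ are bounded by $L$, and whose derivatives of order $p$ are $\alpha$-Hölder with constant $L$. Put
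$$\gamma=\frac dq,\qquad a=\frac1{3+\gamma},\qquad \beta=\frac1{2+\gamma},\qquad \beta_j=\beta(1-a^j).$$
Thus
$$\beta_0=0,\qquad (3+\gamma)\beta_j=1+\beta_{j-1},\qquad \beta_j-\beta_{j-1}=a^j.$$
For $\Theta_{q,d}$ there is $K_0\ge1$ such that $\log N(\delta)\le K_0\delta^{-\gamma}$ for $\delta\le1$ [Kolmogorov and Tikhomirov (1959)]. The risk of interest is
$$R_n(b,k;f)=\inf\ \sup_{\theta\in\Theta_{q,d}}E_\theta\|\hat\theta-\theta\|_1,$$
where the infimum is over all $(b,k)$-schemes and their estimates.

EXAMPLE (Detour families). Fix $\Lambda>5$. For an interval $J$, let $\Lambda J$ be the concentric interval $\Lambda$ times as long. A *tree* is a countable collection of nondegenerate closed intervals, called nodes, with root $[0,1]$. The children $J$ of a node $I$ must be such that the intervals $\Lambda J$ lie in $I$ and have disjoint interiors. Let $e(I)$ be the generation of $I$, and let $\ell_I(s,t)$ be the length of the part of $[s,t]\cap I$ that lies in no child of $I$.

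Let $\mu$ be Lebesgue measure on $[0,1]$. Take distinct Rademacher functions $r_0$ and $r_I$, one $r_I$ for each node. For $0<c_0\le1/2$, set
$$g_I=r_I\,1\{r_0=(-1)^{e(I)}\},\qquad f_t=1+c_0\sum_I\ell_I(0,t)\,g_I.\tag{2}$$
Each $f_t$ is a probability density with values in $[1/2,3/2]$. The family does not depend on $x$.

The *universal tree* is obtained by applying the following rule to every node. Cut $I$ into consecutive blocks of lengths $|I|/\{m(m+1)\}$, $m=1,2,\dots$. Cut the $m$th block into $2^m$ equal pieces. The middle $1/\Lambda$ of each piece is a child.

The next two lemmas are proved in the Appendix.

LEMMA 1. *For every tree,*
$$\Big(1-\frac4{\Lambda-1}\Big)\frac{c_0}2|t-s|\le\|f_t-f_s\|\le\frac{c_0}2|t-s|.$$

Suppose that $C_1<\min\{C_2,1/4\}$. With $c_0=2\min\{C_2,1/4\}$ and $\Lambda$ large enough, every detour family then satisfies A1. We fix these values of $c_0$ and $\Lambda$.

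For a Markov kernel $Q$ acting on the response, let $Y\sim\mu$, let $Z$ be the output, and let $\mathcal I(Q)$ be the mutual information between $Y$ and $Z$. Define
$$W_Q(I)=\sum_{J\subset I}E\big\{E(g_J|Z)^2\big\},$$
where the sum is over nodes. Let $Qf_t$ be the law of the output when the input has density $f_t$, and let KL denote Kullback information.

LEMMA 2. *For every tree and every $Q$, $W_Q([0,1])\le2\mathcal I(Q)$. If $s$ and $t$ lie in the node $I$, then*
$$\mathrm{KL}(Qf_s,Qf_t)\le\tfrac12|t-s|^2\min\{1,W_Q(I)\}.$$

*Median of means.* Let $Z_1,\dots,Z_m$ be i.i.d. with $EZ_1^2\le v$, and let $H\ge1$ and $m\ge25H$. Form $\lceil24H\rceil$ blocks of the largest possible common size, and let $\tilde Z$ be a median of the block means. The inequalities of Chebyshev and Hoeffding give the standard bound
$$P\big[|\tilde Z-EZ_1|>15(vH/m)^{1/2}\big]\le e^{-3H}.\tag{3}$$

## 3. Construction of estimates, rates of convergence.

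The error is controlled in $L_{3/2}$. This dominates $L_1$, and allows one round to serve as a pilot for the next without a logarithmic loss.

THEOREM 1. *Assume A1–A3, and let $\Theta$ be totally bounded in sup-norm. Let $n_1+\dots+n_k\le n$, let $1=\delta_0\ge\delta_1\ge\dots\ge\delta_k>0$, and let $H_j\ge\max\{1,\log N(\delta_j)\}$. Suppose that*
$$n_j\delta_j^2\min\{1,\,b\delta_j/\delta_{j-1}\}\ge H_j,\qquad j=1,\dots,k.\tag{4}$$
*Then there is a $(b,k)$-scheme whose estimate takes values in $[0,1]$ and satisfies*
$$\sup_{\theta\in\Theta}P_\theta\big[\|\hat\theta-\theta\|_{3/2}>K\delta_k\big]\le\sum_{j=1}^ke^{-H_j},$$
*where $K$ depends only on $C_2/C_1$ and $C_1$.*

PROOF. Let $K\ge5$ be fixed at the end of the proof, and let $\hat\theta_0=0$. Round $j$ uses a fresh batch of $n_j$ observations and produces $\hat\theta_j$ with values in $[0,1]$. It suffices to prove the following, conditionally on the earlier batches and their auxiliary variables:

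$$\|\hat\theta_{j-1}-\theta\|_{3/2}\le K\delta_{j-1}\quad\Longrightarrow\quad P\big[\|\hat\theta_j-\theta\|_{3/2}>K\delta_j\big]\le e^{-H_j}.$$

If $n_j<25H_j$, then (4) gives $K\delta_j>1$ and there is nothing to prove. Otherwise write $\delta=\delta_j$, $\eta=K\delta_{j-1}$ and $g_0=\hat\theta_{j-1}$.

*Step 1. A short list of sets.* This is a version of the well-separated pair decomposition of Callahan and Kosaraju (1995). Put $M=\lceil6C_2/C_1\rceil$. For each integer $l\ge0$ with $s_l=2^l\delta\le1$, let $G_l=(s_l/M)\mathbb Z\cap[0,1]$. The list consists of the triples
$$z=(l,u,u'),\qquad u,u'\in G_l,\quad|u-u'|\le3s_l.$$
The set belonging to $z$ at the point $x$ is
$$A_z(x)=\{y:f(y|x,u)>f(y|x,u')\}.$$

Given $t,t'$ with $|t-t'|\ge\delta$, choose $l$ with $s_l\le|t-t'|<2s_l$, and round $t,t'$ down to $u,u'\in G_l$. This defines an entry $z=z(t,t')$ of the list. By A1,
$$P_{x,t}(A_z(x))-P_{x,t'}(A_z(x))\ge\frac{C_1}2\Big(|t-t'|-\frac{s_l}M\Big)-\frac{C_2s_l}M\ge\frac{C_1}4|t-t'|.\tag{5}$$

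*Step 2. The sets that are used.* Put $M_1=7(6M+1)(8M+2)$ and $\lambda=b\delta/(M_1\eta)$. For $z=(l,u,u')$, define
$$\pi_z(x)=\min\Big\{1,\ \lambda\Big(\frac{s_l}\delta\Big)^{3/4}\Big(1+\frac{s_l+|u-g_0(x)|}\eta\Big)^{-5/4}\Big\}.$$
Comparison with an integral gives
$$\sum_{u\in G_l}\Big(1+\frac{s_l+|u-g_0(x)|}\eta\Big)^{-5/4}\le\frac{2\eta}{s_l}+\frac{2M}{s_l}\,4\eta.$$
Each pair $(l,u)$ occurs with at most $6M+1$ values of $u'$, and $\sum_{l\ge0}2^{-l/4}<7$. Hence
$$\sum_z\pi_z(x)\le M_1\lambda\eta/\delta=b.$$

For each observation $i$ in the batch, use systematic sampling. Place half-open intervals of lengths $\pi_z(X_i)$ end to end in $[0,b)$. Draw $U_i$ uniformly from $[0,1)$, and select the entries whose intervals contain one of $U_i,U_i+1,\dots,U_i+b-1$. At most $b$ entries are selected, and $z$ is selected with probability $\pi_z(X_i)$. Record the indicators of the selected sets $A_z(X_i)$ at $Y_i$.

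*Step 3. The statistics.* Take a $\delta$-dense subset of $\Theta$ with at most $e^{H_j}$ elements. Let $\mathcal G$ consist of those elements $g$ with $\|g-g_0\|_{3/2}\le2\eta$. If $\mathcal G$ is empty, put $\hat\theta_j=g_0$. Under the hypothesis on $g_0$, the set $\mathcal G$ contains an element $g^*$ with $\|g^*-\theta\|_\infty\le\delta$.

Consider an ordered pair $g,g'\in\mathcal G$ with $D=\|g-g'\|_{3/2}\ge2\delta$. Put
$$\Delta=|g-g'|,\qquad\varphi=(\Delta/D)^{1/2}1\{\Delta\ge\delta\}.$$
Where $\varphi(x)>0$, let $z(x)=z(g(x),g'(x))$, $A(x)=A_{z(x)}(x)$ and $\pi(x)=\pi_{z(x)}(x)$. For $h:\mathcal X\to[0,1]$, define
$$T_{g,g'}(h)=\int\varphi(x)P_{x,h(x)}(A(x))\,dx.$$
Since $\int\varphi\le1$, A1 and (5) give
$$|T_{g,g'}(\theta)-T_{g,g'}(g^*)|\le C_2\delta/2,\tag{6}$$
$$T_{g,g'}(g)-T_{g,g'}(g')\ge\frac{C_1}4\,\frac{D^{3/2}-\delta^{3/2}}{D^{1/2}}\ge\frac{C_1D}8.\tag{7}$$

The variables
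$$Z_i=\frac{\varphi(X_i)}{\pi(X_i)}\,1\{z(X_i)\text{ is selected for }i\}\,1_{A(X_i)}(Y_i),$$
taken to be $0$ where $\varphi(X_i)=0$, can be computed from the answers. They are i.i.d. with mean $T_{g,g'}(\theta)$, and $EZ_i^2\le\int\varphi^2/\pi$.

To bound this integral, put $r=1+(2\Delta+|g-g_0|)/\eta$. Since $D\le4\eta$, we have $\|r\|_{3/2}\le11$. The scale $s_l$ of $z(x)$ lies between $\Delta(x)/2$ and $\Delta(x)$, so
$$\varphi^2/\pi\le\varphi^2+\lambda^{-1}(2\delta)^{3/4}D^{-1}\Delta^{1/4}r^{5/4}.$$
Hölder's inequality with exponents $6$ and $6/5$ gives $\int\Delta^{1/4}r^{5/4}\le D^{1/4}11^{5/4}$. Therefore
$$EZ_i^2\le1+21/\lambda\le(1+21M_1K)\max\{1,\delta_{j-1}/(b\delta)\}.\tag{8}$$

Let $\hat T_{g,g'}$ be the median of means of the $Z_i$, with $H=H_j$. There are at most $e^{2H_j}$ pairs. By (3), (4) and (8), with probability at least $1-e^{-H_j}$ all of them satisfy
$$|\hat T_{g,g'}-T_{g,g'}(\theta)|\le\varepsilon:=15(1+21M_1K)^{1/2}\delta.\tag{9}$$

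*Step 4. Minimum distance.* Let $\hat\theta_j$ minimize
$$\max_{g,g'}|\hat T_{g,g'}-T_{g,g'}(h)|$$
over $h\in\mathcal G$, an empty maximum being $0$. On the event (9), the criterion at $g^*$ is at most $\varepsilon+C_2\delta/2$, by (6). The same is then true at $\hat\theta_j$. If $\|\hat\theta_j-g^*\|_{3/2}\ge2\delta$, apply (7) to the pair $(g^*,\hat\theta_j)$. In either case,
$$\|\hat\theta_j-\theta\|_{3/2}\le3\delta+\frac{16}{C_1}\Big(\varepsilon+\frac{C_2\delta}2\Big)\le CK^{1/2}\delta,$$
where $C$ depends only on the constants of A1. Take $K=\max\{5,C^2\}$. □

COROLLARY. *Under A1–A3, for all $n,b,k\ge1$,*
$$R_n(b,k;f)\le C\{n^{-\beta}+(nb)^{-\beta_k}\},$$
*where $C$ depends only on $C_1,C_2,q,d$ and $L$.*

PROOF. We may assume that $n$ is large. We may also assume that $b\le n$, since $(n^2)^{-\beta_k}\le n^{-2a}\le n^{-\beta}$.

Let $k_0$ be the least positive integer with $(nb)^{a^{k_0}}\le2$. Then $(nb)^{-\beta_{k_0}}\le2n^{-\beta}$, so we may assume that $k\le k_0$. This gives $2^k\le C\log n$.

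Put $\rho_j=\max\{n^{-\beta},(nb)^{-\beta_j}\}$. Considering separately the two possible values of $\rho_{j-1}$, we find
$$n\rho_j^{2+\gamma}\ge1,\qquad nb\rho_j^{3+\gamma}\ge\rho_{j-1}.$$
For $1\le j\le k$, take
$$n_j=\lfloor n2^{-(k-j+1)}\rfloor,\qquad\delta_j=(8K_0)^{1/2}\,2^{k-j}\rho_j,\qquad H_j=K_0\delta_j^{-\gamma}.$$
For large $n$, we have $n_j\ge n2^{-(k-j+2)}$ and $\delta_k\le\dots\le\delta_1\le n^{-a/2}$. The two inequalities for $\rho_j$ now give
$$n_j\delta_j^{2+\gamma}\ge K_0,\qquad n_jb\delta_j^{3+\gamma}\ge K_0\delta_{j-1},$$
which is (4). By Theorem 1 the risk is at most $K\delta_k+k\exp(-n^{a\gamma/2})$. □

## 4. Lower bounds.

The next theorem and the Corollary together prove (1).

THEOREM 2. *Let $0<C_1<\min\{C_2,1/4\}$. There is $c>0$, depending only on $C_1,C_2,q,d$ and $L$, with the following properties.*

(i) *For all $n,b,k\ge1$ there is a detour family $f$ satisfying A1 such that*
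$$R_n(b,k;f)\ge c\{n^{-\beta}+(nb)^{-\beta_k}\}.$$

(ii) *The family $f$ of the universal tree, which depends only on $C_1$ and $C_2$, satisfies A1, and for all $n,b,k\ge1$,*
$$R_n(b,k;f)\ge c\big\{n^{-\beta}+\big(nb\log^2(2nb)\big)^{-\beta_k}\big\}.$$

PROOF. We allow more general schemes. A selected response may be passed through any kernel $Q$ with $\mathcal I(Q)\le B$, chosen on the basis of the design, $\omega$ and the earlier rounds. Assume that $N=nB\ge1$. A $(b,k)$-scheme is of this kind with $B=b$.

A constant $\nu\ge1$, depending only on $q,d,L$, is chosen in Step 2. Put
$$\sigma=\max\{\nu q/a,\ (\nu+1)d+4\},\qquad\Gamma=2^{\sigma+2}\Lambda.$$
In Steps 1–4 we suppose that
$$N^{a^k}\ge\Gamma.\tag{10}$$

*Step 1. The scales.* Let $\Lambda_m=\Lambda$ in case (i), and $\Lambda_m=\Lambda m(m+1)$ in case (ii). Starting from $\delta_0=1$, define
$$\delta_j=\frac{\delta_{j-1}}{2^{m_j}\Lambda_{m_j}},\qquad j=1,\dots,k,$$
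where $m_j$ is the least positive integer for which
$$N\delta_j^{2+\gamma}2^{-m_j}\le2^{-\sigma(k-j+1)}.\tag{11}$$

In case (i), build a tree with $k$ generations below the root. Each node of generation $j-1$ is cut into $2^{m_j}$ equal pieces, and the middle $1/\Lambda$ of each piece is a child. In case (ii), use at the $j$th step the children in block $m_j$ of the universal tree.

In both cases we obtain nested nodes of lengths $\delta_j$, with $2^{m_j}$ choices at step $j$. The left endpoint of the $v$th choice lies at a distance $o_j(v)\in[0,\delta_{j-1}-\delta_j]$ from that of its parent, and $o_j(v)$ does not depend on the parent. Put also $o_{k+1}(v)=v\delta_k$ for $v\in\{0,1\}$.

Let $\bar\Lambda=\max_j\Lambda_{m_j}$. By (10), $k\le\log_2N$. By (11), $m_j\le1+\log_2N+\sigma k$. Thus $\bar\Lambda=\Lambda$ in case (i), and $\bar\Lambda\le C\log^2N$ in case (ii). With $N_*=6^{3+\gamma}\bar\Lambda N$, we claim that
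$$\delta_j\ge d_j:=2^{-\sigma(k-j+1)}N_*^{-\beta_j},\qquad j=0,\dots,k.\tag{12}$$

This is clear for $j=0$. Suppose it holds for $j-1$. If $m_j=1$, then by (10),
$$\delta_j\ge\frac{d_{j-1}}{4\Lambda}=\frac{N_*^{a^j}}{\Gamma}\,d_j\ge d_j.$$
If $m_j=m>1$, then (11) fails for $m-1$ and the corresponding length $\delta'$. We have $\delta'\le6\delta_j$ and $2^{-(m-1)}\le\bar\Lambda\delta'/\delta_{j-1}$. Therefore
$$\delta_j^{3+\gamma}\ge2^{-\sigma(k-j+1)}\,\frac{d_{j-1}}{N_*}\ge2^{-3\sigma(k-j+1)}N_*^{-(1+\beta_{j-1})}\ge d_j^{3+\gamma}.$$
This proves (12).

*Step 2. The prior.* For $1\le j\le k$, put
$$\bar h_j=2^{\nu(k-j+1)}\delta_j^{1/q},\qquad\tau_j=2^{-(k-j+2)}/d.$$
Since $\delta_1\le2^{-m_1}$ and $N\ge1$, (11) gives $\delta_1\le2^{-\sigma ka}$. Hence $\bar h_1\le1$. Also $\bar h_{j+1}\le\bar h_j/2$.

Partition $\mathcal X$ into congruent cubes of side $h_1\in[\bar h_1,2\bar h_1]$. These are the cubes of level 1. The *core* $S^\circ$ of a cube $S$ of level $j$ is the concentric cube of side $(1-\tau_j)h_j$. For $j<k$, partition each core into congruent cubes of level $j+1$, of side $h_{j+1}\in[\bar h_{j+1},2\bar h_{j+1}]$. The cores of level $k$ have total volume
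$$\prod_{j=1}^k(1-\tau_j)^d\ge1/2.\tag{13}$$

For each cube $S$ of level $j$, take a smooth function $0\le\phi_S\le1$, supported inside $S$ and equal to 1 on $S^\circ$. Choose it so that its derivatives of each order $l\le p+1$ are bounded by $C(\tau_jh_j)^{-l}$. Let $V_0$ be uniform on the arguments of $o_1$. For $S$ of level $j$, let $V_S$ be uniform on the arguments of $o_{j+1}$. Take all these variables independent, and set
$$\theta=o_1(V_0)+\sum_{j=1}^k\ \sum_{S\text{ of level }j}o_{j+1}(V_S)\,\phi_S.\tag{14}$$

The terms of level $j$ have disjoint supports and coefficients at most $\delta_j$. For their sum, the derivatives of orders $1,\dots,p$ and the Hölder constant of the derivatives of order $p$ are therefore bounded by
$$C\delta_j(\tau_jh_j)^{-q}\le C\big(d\,2^{k-j+2}\big)^q2^{-\nu q(k-j+1)}.$$
Choose $\nu$ so that this is at most $L2^{-(k-j+1)}$. The bounds on the $o_j$ telescope to give $0\le\theta\le1$. Thus $\theta\in\Theta_{q,d}$.

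*Step 3. A reference experiment.* Fix a cube $S_k$ of level $k$, and let $S_1\supset\dots\supset S_k$ be the cubes containing it. Write
$$\xi_1=V_0,\qquad\xi_{j+1}=V_{S_j},\qquad t_j=o_1(\xi_1)+\dots+o_j(\xi_j).$$
Then $I_j=[t_j,t_j+\delta_j]$ is a node. Formula (14) shows that

(a) $\theta(x)\in I_j$ for $x\in S_j$;

(b) for $x\notin S_j$, $\theta(x)$ does not involve $\xi_{j+1},\dots,\xi_{k+1}$.

Fix a scheme. Let $P$ be the joint law of the prior variables, the design, $\omega$ and the answers. Since no response is read twice, each may be generated at the moment it is read. Let $P^0$ be obtained by one change: *a response read in round $j$ at a point of $S_j$ is drawn from $f_{t_j}$ instead of $f_{\theta(X_i)}$.*

By (b), the mechanism generating round $j$ under $P^0$ does not involve $\xi_{j+1},\dots,\xi_{k+1}$. Consequently, for $1\le j\le k+1$:

(c) under $P^0$, $\xi_j$ is independent of the collection formed by the other prior variables, the design, $\omega$ and the answers of the rounds before $j$.

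Let $Q_{j,i}$ be the kernel applied to $Y_i$ in round $j$. Take it to be constant if $i$ is not selected in that round. The chain rule, (a) and Lemma 2 give
$$\mathrm{KL}(P^0,P)\le\frac12\sum_{j=1}^k\delta_j^2\sum_{i=1}^nE^0\big[1\{X_i\in S_j\}\,W_{Q_{j,i}}(I_j)\big].$$
Condition on the collection in (c). This fixes $X_i$, $Q_{j,i}$ and the parent of $I_j$, and leaves $I_j$ uniform among $2^{m_j}$ disjoint nodes. By Lemma 2, the conditional mean of $W_{Q_{j,i}}(I_j)$ is at most $2B2^{-m_j}$. Using (11) and the choice of $\sigma$, we obtain
$$\mathrm{KL}(P^0,P)\le\sum_{j=1}^kNh_j^d\delta_j^22^{-m_j}\le\sum_{l\ge1}2^d\,2^{(\nu d-\sigma)l}\le\frac18.$$
By Pinsker's inequality, $P$ and $P^0$ differ by at most $1/4$ on every event.

*Step 4. The risk.* On $S_k^\circ$ we have $\theta=t_k+\delta_k\xi_{k+1}$. Let $F$ be the event that the average of $|\hat\theta-\theta|$ over $S_k^\circ$ is at least $\delta_k/2$. Given $\hat\theta$ and $t_k$, this event occurs for at least one of the two values of $\xi_{k+1}$. Hence (c) gives $P^0(F)\ge1/2$, and so $P(F)\ge1/4$.

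Sum over all cubes of level $k$. By (12) and (13), the Bayes risk is at least
$$\delta_k/16\ge c(\bar\Lambda N)^{-\beta_k}.\tag{15}$$

*Step 5. The remaining bound.* Now drop (10), take any detour family, and put $N'=n\min\{1,B\}$ and $\delta=2^{-\sigma}N'^{-\beta}$. Use the cubes of Step 2 with a single level and $\delta_1=\delta$, and take the prior $\theta=\delta\sum_SV_S\phi_S$ with $V_S$ uniform on $\{0,1\}$.

For a fixed cube $S$, define $P^0$ by drawing the responses in $S$ from $f_0$ in all rounds. Each response is read once, so Lemma 2 gives
$$\mathrm{KL}(P^0,P)\le N'h_1^d\delta^2\le1/8.$$
The argument of Step 4 shows that the risk is at least
$$cN'^{-\beta}.\tag{16}$$
If (10) fails, then $N^{-\beta_k}\le\Gamma^\beta N^{-\beta}\le\Gamma^\beta N'^{-\beta}$, so (16) supplies the term that (15) would have given. Taking $B=b$ proves (i) and (ii). □

REMARK 1. Suppose there are sets $A_x$, measurable in $(x,y)$, with
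$$|P_{x,t}(A_x)-P_{x,s}(A_x)|\ge c|t-s|$$
for some $c>0$. The binary responses $1_{A_{X_i}}(Y_i)$ then satisfy A1. Applying the Corollary to them with $b=n$ shows that one set and one round give the rate $n^{-\beta}$.

This covers the examples of Yatracos (1989), with the other parameters known. One may take a half-line for the normal mean and for the exponential, uniform and shifted exponential models, an interval centered at the mean for the normal scale, and $\{0\}$ for the three discrete models.

It also covers every family with $C_1=C_2$. Take $A_x=\{y:f(y|x,1)>f(y|x,0)\}$. The function $t\mapsto P_{x,t}(A_x)$ has Lipschitz constant $C_2/2$ and increases by $C_2/2$ over $[0,1]$, so it is affine with slope $C_2/2$. The strict inequality $C_1<C_2$ in Theorem 2 is therefore necessary.

REMARK 2. Let $\Theta$ consist of the constant functions, so that a single real number is to be estimated, and keep the conditions of Theorem 2 on $C_1,C_2$. Its proof applies with $\gamma=0$ and $\sigma=4$, every cube and core being replaced by $\mathcal X$ and every $\phi_S$ by 1. The risk for the least favorable family is therefore at least a constant times
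$$n^{-1/2}+(nb)^{-(1-3^{-k})/2}.$$
The proof of the Corollary, with $\gamma=0$ and $H_j=2\log n$, gives an upper bound of the same form with $n/\log n$ in place of $n$. With one bit per observation the exponents are thus $1/3,\ 4/9,\ 13/27,\dots$. This does not conflict with the two-stage results cited in the Introduction, which require more regularity than A1.

REMARK 3. Suppose instead that the design is public and each response is released once through an $\epsilon$-locally private kernel. This means that the output laws for any two inputs have ratio at most $e^\epsilon$. Let $\epsilon\le1$ and $n\epsilon^2\ge1$, and keep the conditions of Theorem 2. With $k$ rounds, the risk over $\Theta_{q,d}$ for the least favorable family then has the exact order $(n\epsilon^2)^{-\beta_k}$.

For the lower bound, any two output laws have Kullback information at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$. Hence (15) and (16) apply with $B=2\epsilon^2$.

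For the upper bound, take $b=1$ and flip the recorded indicator with probability $1/(1+e^\epsilon)$. An affine function of the result is unbiased for the indicator and bounded by $C/\epsilon$. This multiplies (8) by $C^2/\epsilon^2$. Theorem 1 and the Corollary then hold with $n_j\epsilon^2$ and $n\epsilon^2$ in place of $n_j$ and $n$.

REMARK 4. We do not know whether a logarithmic factor is unavoidable in Theorem 2(ii). Schemes that return to the same response in several rounds are not covered by the lower bounds.

## APPENDIX

**Proof of Lemma 1.** Let $s<t$, and write $\ell_I=\ell_I(s,t)$. The nodes of generation $e$ have total length at most $\Lambda^{-e}$, so $\sum_I\ell_I=t-s$. Since $f_t-f_s=c_0\sum_I\ell_Ig_I$ and $\|g_I\|=1/2$, the upper bound follows.

Put $\kappa=2/(\Lambda-1)$. Call a node $J$ *short* if it meets $[s,t]$ and $[s,t]$ is not contained in the interior of $\Lambda J$. In that case $[s,t]$ covers one of the two components of $\Lambda J\setminus J$, which has length $|J|/\kappa$. For children of the same node, these components have disjoint interiors. The short children of any node therefore have total length at most $\kappa(t-s)$.

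Let $I$ be the smallest node containing $[s,t]$. If every child of $I$ that meets $[s,t]$ is short, then $\ell_I\ge(1-\kappa)(t-s)$.

Otherwise $[s,t]$ lies in the interior of $\Lambda J$ for some child $J$, and it meets no other child of $I$. It is not contained in $J$, so every child of $J$ that it meets is short. Hence $\ell_I+\ell_J\ge(1-\kappa)(t-s)$. The functions $g_I$ and $g_J$ have disjoint supports, because their generations have different parity.

In both cases the one or two leading terms of $\sum\ell_Ig_I$ have norm at least $(1-\kappa)(t-s)/2$, and the remaining terms have norm at most $\kappa(t-s)/2$. This gives the lower bound. □

**Proof of Lemma 2.** The first assertion follows the entropy proof of Chang's inequality by Impagliazzo, Moore and Russell (2014). Related bounds on Fisher information appear in Barnes, Han and Özgür (2020).

Write $\mathcal I(\cdot\,;\cdot)$ for mutual information. The inequalities of Jensen and Pinsker give
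$$E\{E(g_J|Z)^2\}\le E\{E(r_J|Z,r_0)^2\}\le2\,\mathcal I(r_J;Z,r_0).$$
The $r_J$ are independent of one another and of $r_0$. Therefore
$$\sum_J\mathcal I(r_J;Z,r_0)\le\mathcal I\big((r_J)_J;Z\,\big|\,r_0\big)\le\mathcal I(Y;Z).$$

For the second assertion, bound Kullback information by the $\chi^2$-divergence and use $f_t\ge1/2$:
$$\mathrm{KL}(Qf_s,Qf_t)\le2E\big\{E(f_t-f_s|Z)^2\big\}.$$
Since $|f_t-f_s|\le|t-s|/2$, the right side is at most $|t-s|^2/2$.

If $s,t\in I$, only nodes $J\subset I$ contribute to $f_t-f_s$, and their coefficients satisfy $\sum_J\ell_J^2\le|t-s|^2$. By the Cauchy–Schwarz inequality, the right side is also at most $2c_0^2|t-s|^2W_Q(I)\le|t-s|^2W_Q(I)/2$. □
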